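# Unimodal Thompson Sampling on Flat Side Lobes: Square-Root Regret Holds for Three Arms and Fails for Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The UTSCG algorithm of Zhao, Liu, Shi and Li restricts Gaussian Thompson Sampling to the empirically best arm of a cluster and its neighbors. It was tested on three beams of an antenna whose side lobes are flat. We ask what this restriction costs with more beams, and find a sharp threshold. On a cluster of at most three unit-variance arms, each played once initially, the worst-case regret is $\tilde O(\sqrt T)$. With four or more arms it lies between $T^{1/2+\gamma}$ and $T^{1-\beta}$, for absolute constants $\gamma,\beta>0$. The lower bound holds on a single fixed side-lobe instance, and also applies to the Gaussian versions of OSUB, UTS and IMED-UB. With unequal variances bounded by one, four arms force worst-case regret $T^{2/3-o(1)}$. Unrestricted Thompson Sampling has regret $\tilde O(\sqrt T)$ in all these settings.

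## 1 Introduction

Unimodality allows a bandit algorithm to ignore most of its arms. It can play next to the *leader*, the arm with the largest sample mean, and rely on the slope of the means to carry the leader to the optimum. Zhao, Liu, Shi and Li [1] use this idea inside each cluster of their algorithm UTSCG. We ask what it costs when there is little or no slope. Both of their applications lead to this question.

**Example 1: mmWave communications.** In the antenna model of [1], the gain is $G_{\max}$ in the main lobe and $G_{\min}$ everywhere else. Their experiment has three beams per frequency, with the best one in the middle. With six or more beams and one in the main lobe, some side has at least three beams of equal mean. Only noise can move the leader across them.

**Example 2: Portfolio selection.** Neighboring assets in [1] have nearly equal returns. Their model gives each arm its own variance, while the sampler always uses variance one. This choice looks conservative, but the leader's motion still depends on the ratios of the true variances.

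Section 2 gives the model. Section 3 treats short clusters, Section 4 flat side lobes, Section 5 unequal variances and Section 6 long clusters. Section 7 concludes. Complete proofs are in the appendices.

### 1.1 Related Work

#### 1.1.1 Bandits with clustered arms

Carlsson et al. [2] introduced two-level Thompson Sampling for clustered arms. Its Gaussian and unimodal versions are studied in [1], using the method of Agrawal and Goyal [3]. The bounds in [1] concern fixed instances and favor the unimodal version.

#### 1.1.2 Unimodal bandits

Following Yu and Mannor [4], three asymptotically optimal algorithms were built around the leader: OSUB [5], UTS [6, 7] and IMED-UB [8]. Their guarantees require strict unimodality and contain terms that diverge as the slope between neighbors vanishes. Simulations in [6] suggest that lines with small slopes are difficult for UTS. Flat instances also appear as hard cases for best-arm identification [9]. These works do not determine whether the leader restriction preserves square-root regret.

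#### 1.1.3 Persistence of a leader

Fan and Glynn [10] show how unlucky early rewards of the best arm produce heavy regret tails. Our lower bounds also begin with such a reward. Among three equally sampled random walks, the laggard fails to take the lead by time $T$ with probability of order $T^{-3/8}$ [11]. That calculation does not apply to adaptive sampling. We use instead a many-arm form of the martingale of Robbins and Siegmund [12]. Obtaining a strict inequality from repeated local modifications is in the spirit of Aizenman and Grimmett [13].

### 1.2 Main Contributions

1. We show that UTSCG on one cluster has worst-case regret $\tilde O(\sqrt T)$ if and only if the cluster has at most three arms. The failure on four arms extends to a class of rules containing OSUB, UTS and IMED-UB.
2. With unequal variances, we give an explicit separation: $T^{2/3-o(1)}$ for UTSCG against $\tilde O(\sqrt T)$ without the leader restriction.
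3. With unit variances, we prove a gap-free upper bound for UTSCG whose exponent is below one and independent of the number of arms.

## 2 System Model

### 2.1 Gaussian Arms

A cluster is a line of arms $1,\dots,n$. Arm $i$ gives independent $N(\mu_i,\sigma_i^2)$ rewards, with $\sigma_i=1$ unless stated otherwise. We write $N_i$ for its current count, $\hat\mu_i$ for its current sample mean, and $\hat\mu_i[k]$ for the mean of its first $k$ rewards.

The algorithms of [1] draw independent samples
$$\theta_i\sim N\big(\hat\mu_i,\,1/(N_i+1)\big)$$
for a set of *candidates* and play the largest. In TSG every arm is a candidate. In UTSCG the candidates are the leader and its neighbors. With several clusters, UTSCG first chooses a cluster and then applies this rule using only that cluster's data.

By default there is one cluster, and every arm is played once at the beginning (*warm start*). In [1] an unplayed arm instead has $\hat\mu_i=0$ (*zero start*). Theorem 2 covers both starts and any number of clusters.

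### 2.2 Worst-Case Regret

Let $i^*$ be the optimal arm, $\Delta_i=\mu_{i^*}-\mu_i$, and $R(T)=\sum_i\Delta_iN_i(T)$. Let $\mathcal R_n(T)$ be the supremum of $E[R(T)]$ over means in $[0,1]^n$ that strictly increase up to $i^*$ and strictly decrease after it.

Put $\ell=\log T$. We write $x\lesssim y$ for $x\le C\ell^Cy$, where $C$ may depend on $n$. The abbreviation w.h.p. means with probability $1-O(T^{-2})$. The standard normal upper tail is $\bar\Phi$.

### 2.3 Leader Rules

The *deficit* of arm $i$ is $\sqrt{N_i}\,(\max_j\hat\mu_j-\hat\mu_i)$. A *leader rule* is an algorithm with the following two properties.

**Assumption 1** (Locality). It plays the leader or a neighbor. The law of its choice depends only on the sequence of leaders, the counts, and the differences between the candidates' sample means.

**Assumption 2** (No starvation). The sequence of leaders may mark some rounds as *forced*, but never two successive rounds among those with the same leader. The other rounds are *free*. There is a constant $A$ such that the following holds for any fixed reward sequences, any history, any arm $i$, and all $k\ge1$, $z\ge0$. The expected number of later free rounds in which $i$ is a candidate with count at most $k$ and deficit at most $z$ is at most $Ake^{Az^2}$.

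## 3 Thompson Sampling on Short Clusters

We first bound how long a good candidate can be passed over.

**Lemma 1.** Run TSG or UTSCG with all $\sigma_i\le1$. Fix an arm $j$ and $\Delta\in[T^{-1/2},1]$. For a large constant $C_0$, set
$$k_0=\lceil C_0\ell/\Delta^2\rceil,\qquad w=\max_{k\le k_0}\sqrt k\,\big(\hat\mu_j[k_0]-\hat\mu_j[k]\big),\qquad b=\min\{\sqrt T,\sqrt{k_0}\,e^{w^2/2}\}.$$
Then $E[b]\lesssim1/\Delta$. W.h.p., there are $\lesssim b^2$ rounds in which $j$ is a candidate and an arm of mean at most $\mu_j-\Delta$ is played.

**Theorem 1.** (a) TSG satisfies $E[R(T)]\lesssim\sqrt T$ for every $n$, all means in $[0,1]$ and all $\sigma_i\le1$.

(b) UTSCG satisfies $\mathcal R_n(T)\lesssim\sqrt T$ for $n\le3$.

**Proof outline for Theorem 1.** Lemma 1 suffices when the optimal arm is always a candidate. Otherwise it is arm 3, and it is excluded while arm 1 leads. A long exclusion requires a one-dimensional martingale to stay above a barrier, which has a square-root tail.

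## 4 Leader Rules on Flat Side Lobes

**Lemma 2.** UTSCG and the Gaussian versions of UTS, OSUB and IMED-UB are leader rules.

Suppose that arms $1,\dots,g$ have a common mean $\mu$. Call arm $g$ the *gate*. As long as one of the arms $1,\dots,g-1$ leads, no arm beyond the gate is played.

In the *reduced model*, arms $1,\dots,g$ are played once and all other sample means are $-\infty$. The rule runs until the first time $\tau\ge g$ at which the gate leads. Afterwards arm 1 is played. Let $\bar X_t$ be the average of the first $t$ rewards, and put
$$U_i=N_i(\hat\mu_i-\bar X_t),\qquad Z=-U_g,\qquad H=N_g(t-N_g)/t.$$
The ratio $Z/H$ is the pooled mean of the other arms minus $\hat\mu_g$. Hence the gate cannot lead while $Z>0$. Fact 4 in Appendix A extends $Z$ to a continuous martingale in a filtration $\mathcal G_t$ that records only reward differences.

Define
$$\psi(u)=\big(1+\log^+(1/u)\big)^{1/4},\qquad\phi(u)=\sqrt u\,\psi(u).$$
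The function $\psi$ is nonincreasing and $\phi$ is increasing. An integer time $t<\tau$ is called

- *regular* if $Z\ge\eta H/\sqrt t$ and $U_i\ge-K\sqrt{N_i}\,\psi(N_i/t)$ for all $i$;
- *$\kappa$-balanced* if $Z\ge\kappa\sqrt t$, and $N_i\ge\kappa t$ and $U_i\ge-\sqrt t/\kappa$ for all $i$.

The next lemma fixes $\eta$ and $K$ independently of $\kappa$.

**Lemma 3.** There are $\eta\in(0,1/2]$ and $K\ge2$, depending only on $g$, with the following property. For each $\kappa\in(0,1)$ there is an integer $\lambda_0$ such that, if $t_0$ is $\kappa$-balanced and $t\ge\lambda_0t_0$, then
$$E\big[Z_t;\ Z>0\text{ on }[t_0,t],\ t\text{ regular}\mid\mathcal G_{t_0}\big]\ge Z_{t_0}/2.$$

When $g\ge3$, the process $Z$ can become negative and recover without the gate ever leading. We call this a *detour*.

**Lemma 4.** Let $g\ge3$. There are an integer $\Lambda\ge2$ and $\kappa,c_0\in(0,1)$, depending only on $g$ and $A$, such that at every regular time $t$,
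$$P\big(Z_s<0\text{ for some }s\in(t,\Lambda t),\ \ \Lambda t\text{ is }\kappa\text{-balanced}\mid\mathcal G_t\big)\ge c_0Z_t/\sqrt t.$$

**Theorem 2.** Suppose the optimal arm is unique and its cluster satisfies $\mu_1=\dots=\mu_g<\mu_{i^*}$, with $g\ge3$. For every leader rule there is $\gamma=\gamma(g,A)>0$ such that
$$E[R(T)]\ge cT^{1/2+\gamma}$$
for some $c>0$ and all large $T$. For UTSCG this holds with either start, whatever the other clusters are. Moreover, every leader rule has $\mathcal R_n(T)\ge c_nT^{1/2+\gamma(3,A)}$ for all $n\ge4$ and all large $T$.

**Remark.** The last assertion uses strictly unimodal instances whose gaps $\Delta_i$ stay bounded away from zero. A logarithmic bound for a leader rule must therefore depend on the slopes between suboptimal neighbors.

**Proof outline for Theorem 2.**

1. Keeping $Z$ positive from $t_0$ to $\lambda t_0$ has probability at least of order $\lambda^{-1/2}$.
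2. A detour can be inserted at any of order $\log\lambda$ scales, and these possibilities are disjoint.
3. For a large fixed $\lambda$, their combined weight exceeds all constant losses. Iteration then improves the exponent.

## 5 Unequal Variances

A very quiet gate makes the geometry explicit.

**Theorem 3.** Let $n\ge4$ and $\varepsilon>0$. For every large $T$ there are strictly unimodal means in $[0,1]^n$ and standard deviations $\sigma_i\in(0,1]$ for which UTSCG has $E[R(T)]\ge T^{2/3-\varepsilon}$.

**Proof outline for Theorem 3.** Give arms 1 and 2 small noise, and arm 3 much smaller noise. The gate can lead only if the centered sums of arms 1 and 2 are both essentially nonpositive. These sums approach a planar Brownian motion, which avoids a quadrant with probability of order $T^{-1/3}$.

## 6 Long Clusters

With unit variances, adding arms cannot push the exponent toward one.

**Theorem 4.** There is an absolute constant $\beta>0$ such that UTSCG satisfies $\mathcal R_n(T)\le C_nT^{1-\beta}$ for every $n$.

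**Proof outline for Theorem 4.** Along the line toward $i^*$, each drop in the logarithm of the count is bounded by a variable with an exponential tail. Variables at distance three or more are independent. The total drop therefore has an exponential tail whose rate does not depend on $n$.

## 7 Discussions

Three beams are the largest cluster on which UTSCG keeps the worst-case rate of ordinary Thompson Sampling. The reason is that the best of two suboptimal arms can stay ahead of the gate even when their average does not. Since Theorem 2 also covers exact posteriors and two index rules, the loss does not come from the particular sampler of [1].

The constants $\gamma$ and $\beta$ are not optimized, and we do not determine the exact exponent for $n\ge4$. Our upper bounds are proved for one cluster with a warm start.

## Appendix A: Definitions and Standard Facts

**Fact 1** (Gaussian bounds). For $x\ge0$, $\bar\Phi(x)\ge ce^{-x^2/2}/(1+x)$. By time inversion, $\hat\mu_i[k]-\mu_i=\sigma_iB_i(1/k)$ for independent Brownian motions $B_i$. The reflection principle on a geometric grid of ratio $1+1/\ell$ gives
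$$P\Big(\max_{T^{-2}\le h\le1}h^{-1/2}\max_{s\le h}|B(s)|>x\Big)\le C\ell^2e^{-x^2/(2+2/\ell)}.$$
This is $\lesssim e^{-x^2/2}$ when $x^2=O(\ell)$. W.h.p., all sample means at counts $k\le T^2$ are within $C\sqrt{\ell/k}$ of their true means. The same holds for all Thompson samples drawn by time $T$.

**Fact 2** (Repeated trials). Suppose each of at most $T$ adaptively chosen trials succeeds with conditional probability at least $p$. With probability $1-T^{-5}$, every $\lceil6\ell/p\rceil$ successive trials contain a success.

In UTSCG, a candidate with deficit at most $z$ is played with probability at least $\bar\Phi(\sqrt2z)/4$. It suffices that its sample exceed the leader's mean and that the other samples fall below their own means. In particular, the leader is played with probability at least $1/8$.

**Fact 3** (Bessel process [14]). Start Brownian motion at $r>0$, stop it at zero, and weight its law by its terminal value divided by $r$. The result is the three-dimensional Bessel process $Y$, the norm of a three-dimensional Brownian motion started at distance $r$. It satisfies $P(\inf Y<x)\le x/r$, and it can be coupled to dominate the process started at zero. From zero, $hY(1/h)$ and $Y(h)$ have the same law as processes.

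**Fact 4** (Allocation martingale). Let $X_1,X_2,\dots$ be i.i.d. $N(\mu,1)$. Assign each to an arm before seeing it, using only differences of earlier observations and independent coins. The variables $\xi_{t+1}=X_{t+1}-\bar X_t$ are independent $N(0,1+1/t)$, and $\bar X_t$ is independent of $\xi_2,\dots,\xi_t$. If $e_i$ indicates that observation $t+1$ goes to arm $i$, then
$$U_i(t+1)-U_i(t)=\frac{te_i-N_i(t)}{t+1}\,\xi_{t+1}.$$
Direct multiplication shows that the conditional covariances are the increments of
$$V_{ij}(t)=N_i\mathbf 1_{\{i=j\}}-N_iN_j/t.$$
Write $\xi_{t+1}=\sqrt{1+1/t}\,(W(t+1)-W(t))$, where the Brownian motion $W$ is filled in with independent bridges. The displayed increments then interpolate to a continuous martingale $U$ with brackets $V_{ij}$, linearly interpolated. In particular, $U_i$ is a Brownian motion run on the clock $V_{ii}$.

Let $\mathcal G_t$ be generated by $W$ and the coins up to time $t$. Then $\bar X_t$ is independent of $\mathcal G_t$. The subsequent increments of $\bar X$ have total variance $1/t$, so
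$$P\Big(\sup_{s\ge t}|\bar X_s-\bar X_t|>x\ \Big|\ \mathcal G_t\Big)\le2e^{-tx^2/2}.\tag{1}$$

## Appendix B: Proof of Lemma 1

Fact 1, applied to $B_j(1/k_0+\cdot)-B_j(1/k_0)$, gives $P(e^{w^2/2}>x)\lesssim1/x$ for $1\le x\le\sqrt T$. Integration yields $E[b]\lesssim\sqrt{k_0}\lesssim1/\Delta$.

Choose $C_0$ so that w.h.p. all sample means and samples at counts at least $k_0$ have error at most $\Delta/4$. At most $nk_0$ rounds play an arm of smaller count. In every other round counted by the lemma, $N_j<k_0$ and all samples other than $\theta_j$ lie below $\hat\mu_j[k_0]$.

Condition on the reward sequences and draw $\theta_j$ last, as in [3]. Whenever $j$ is a candidate and these two conditions hold, it is played with probability at least $\bar\Phi(\sqrt2w)$. This can happen at most $k_0$ times. By Facts 1 and 2, w.h.p. there are $\lesssim k_0e^{w^2}$ such rounds. There are also at most $T$. ∎

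## Appendix C: Proof of Theorem 1

Since $E[b^2]\le\sqrt T\,E[b]$, Lemma 1 shows that an arm $j$ which is always a candidate satisfies
$$(\mu_j-\mu_i)^+E[N_i(T)]\lesssim\sqrt T\quad\text{for all }i.\tag{2}$$
For differences below $T^{-1/2}$ this is trivial. This proves (a). It also proves (b), except, up to reflection, when $n=3$ and $\mu_1<\mu_2<\mu_3$.

**Step 1: Decomposition.** Put $\Delta=\mu_3-\mu_2$, so that
$$R(T)=(\mu_2-\mu_1)N_1+\Delta(N_1+N_2).$$
Inequality (2) handles the first term. We may assume $\Delta\ge T^{-1/2}$. Take $k_0$ and $b$ from Lemma 1 with $j=3$.

Call a round *closed* if arm 1 leads, and *open* otherwise. W.h.p., arms 1 and 2 are played in $\lesssim b^2$ open rounds. Once $N_3\ge k_0$, a closed round w.h.p. requires $N_1<k_0$, so there are $\lesssim k_0\lesssim b^2$ further closed rounds. It remains to show that the *initial phase*, where $N_3<k_0$, has $\lesssim\sqrt T\,E[b]$ closed rounds in expectation.

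**Step 2: A barrier.** Center every reward at its true mean. Apply Fact 4 with the first $k_0$ rewards of arm 3 listed first, followed by the rewards of arms 1 and 2 as they occur. The initial phase uses only differences of these observations, and $b$ is $\mathcal G_{k_0}$-measurable. Given $\mathcal G_{k_0}$, the process $M=-U_2$ is a Brownian motion from zero run on the clock $V_{22}$.

Let $\nu_i=\hat\mu_i-\mu_i$. In this proof only, put
$$H=\frac{N_1N_2}{N_1+N_2},\qquad Z=H(\nu_1-\nu_2)=M-\frac{N_2}{N_1+N_2}U_3.$$
Then $H\le V_{22}\le H+k_0$, and w.h.p. $|U_3|\lesssim\sqrt{k_0}$.

In closed rounds $Z\ge0$. W.h.p. the initial phase has $\lesssim b^2$ open rounds, and $M$ moves by $\lesssim\sqrt r$ over any $r$ observations. Hence, for a suitable $b'=C\ell^Cb$ with $b'^2\ge k_0$, w.h.p.
$$M>-b'\quad\text{and}\quad Z\le M+b'\quad\text{throughout the initial phase.}\tag{3}$$

**Step 3: Counting closed rounds.** Divide the closed rounds of this phase into classes according to
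$$H\in[h,(1+1/\ell)h),\qquad Z^2/H\in[x^2,x^2+1),$$
where $h$ runs over a geometric grid and $x^2$ over the nonnegative integers. W.h.p. $x^2=O(\ell)$, so there are $\lesssim1$ classes.

Within a class, the less played of arms 1 and 2 has count at most $4h$. It is played with probability at least $\bar\Phi(\sqrt{2x^2+2})$. By Fact 2, the class w.h.p. has $\lesssim he^{x^2}$ rounds. We claim that
$$P\big(\text{the class is nonempty and (3) holds}\mid\mathcal G_{k_0}\big)\lesssim bh^{-1/2}e^{-x^2/2}.\tag{4}$$

If $h\le(\ell b')^2$, use $Z^2/H\le N_1\nu_1^2+N_2\nu_2^2$. Fact 1 for the two independent reward sequences, summed over the integer part of the first term, gives probability $\lesssim e^{-x^2/2}$. This suffices.

Suppose $h>(\ell b')^2$. Then $V_{22}\in[h,(1+2/\ell)h]$ in the class. For $x=0$, (4) follows because Brownian motion from $b'$ avoids zero until time $h$ with probability at most $b'/\sqrt h$. For $x\ge1$, put $a=x/\sqrt h$ and stop the martingale
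$$\sinh\big(a(M+b')\big)e^{-a^2V_{22}/2}$$
when it reaches zero. It starts at $\sinh(ab')\lesssim b/\sqrt h$ and is at least $ce^{x^2/2}$ in the class. The maximal inequality gives (4).

Each class therefore contributes in conditional expectation
$$\lesssim\min\{T,he^{x^2}\}\,bh^{-1/2}e^{-x^2/2}\le b\sqrt T.\qquad∎$$

## Appendix D: Proof of Lemma 2

Assumption 1 is immediate in each case. We check Assumption 2.

**UTSCG and UTS.** UTSCG has no forced rounds, and Fact 2 bounds the expectation by $4k/\bar\Phi(\sqrt2z)$. Gaussian UTS samples from $N(\hat\mu_i,1/N_i)$ and forces each leader once in every $q\ge2$ of its rounds. The same bound holds for its free rounds.

**IMED-UB.** This rule plays the candidate minimizing $\log N_j+\frac12(\text{deficit of }j)^2$. In a round being counted, it therefore plays an arm of count at most $ke^{z^2/2}$. That arm is within distance two of $i$, so there are at most $5ke^{z^2/2}$ such rounds.

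**OSUB.** This rule forces each leader every third time. Otherwise it maximizes $\hat\mu_j+\sqrt{2f/N_j}$, where $f\ge\log l$ once the current leader has led $l\ge3$ times. If it plays $j$ in a round being counted, then
$$\sqrt{2f}\,\big(1-\sqrt{N_i/N_j}\big)\le z.$$
For $f>2z^2$ this gives $N_j\le4k$, which allows at most $20k$ rounds. At most $3(e^{2z^2}+2)$ counted rounds have $l\le\max\{2,e^{2z^2}\}$. ∎

## Appendix E: Proof of Lemma 3

Condition on $\mathcal G_{t_0}$. Let $\nu$ be the first zero of $Z$ after $t_0$, and define $dQ=(Z_{t\wedge\nu}/Z_{t_0})\,dP$. We must show that $Q(t\text{ is regular})\ge1/2$. Under $Q$ we have $\tau>t$. By Facts 3 and 4, $Z_s=Y(H_s-H_{t_0})$ for a Bessel process $Y$ started at $Z_{t_0}$.

**Step 1: The condition on $Z$.** If $Z_t<\eta H_t/\sqrt t$, then either $Y(h)<2\eta h/\sqrt t$ for some $h\le t$, or $\inf Y<2\eta t_0/\sqrt t$.

By comparison, scaling and time inversion, the first event has probability at most $P(\inf_{u\ge1}Y_0(u)<2\eta)$, where $Y_0$ starts at zero. Choose $\eta$ to make this at most $1/8$. The second has probability at most $2\eta/(\kappa\sqrt{\lambda_0})$, which is at most $1/8$ for large $\lambda_0$.

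**Step 2: Forgetting the initial state.** Enlarge $\lambda_0$ so that
$$\kappa^{-1}\sqrt{t_0/k}\le\psi(k/t)\qquad(\kappa t_0\le k\le t).\tag{5}$$
For $k\ge t_0/\kappa^2$ the left side is at most one. For smaller $k$ it is at most $\kappa^{-3/2}$, while the right side is at least $\psi(1/(\kappa^2\lambda_0))$. So this is possible. In particular,
$$U_i(t_0)\ge-\sqrt{N_i(t)}\,\psi(N_i(t)/t).\tag{6}$$

**Step 3: Fluctuations under $Q$.** Let $k=2^{-l}t\ge\kappa t_0$ with $l\ge0$ an integer, and let $y=K_0\psi(2^{-l})$ with $K_0\ge1$. Consider
$$F_{i,l}=\{N_i(t)\le k,\ \ U_i(t)-U_i(t_0)\le-y\sqrt k\}.$$
For $i=g$, this requires a three-dimensional Brownian motion to move by $y\sqrt k$ within time $k$. Thus $Q(F_{g,l})\le6e^{-y^2/6}$.

For $i\ne g$, put $a=y/\sqrt k$, and let $\mathcal E$ be the exponential martingale of $-a(U_i-U_i(t_0))$. Since $V_{ii}\le N_i$, we have $\mathcal E_t\ge e^{y^2/2}$ on $F_{i,l}$. By Girsanov's theorem, weighting $P$ by $\mathcal E_t$ gives $Z$ the cumulative drift
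$$a\big(V_{gi}(s)-V_{gi}(t_0)\big)\le at_0,$$
because $V_{gi}\le0$ and $|V_{gi}(t_0)|\le t_0$. Optional stopping gives $E[\mathcal E_tZ_{t\wedge\nu}]\le Z_{t_0}+at_0$. Using $Z_{t_0}\ge\kappa\sqrt{t_0}$ and (5), we obtain
$$Q(F_{i,l})\le e^{-y^2/2}\big(1+at_0/Z_{t_0}\big)\le(1+y^2)e^{-y^2/2}.$$

Here $y^2=K_0^2\sqrt{1+l\log2}$. We can therefore choose $K_0$, depending only on $g$, so that these bounds sum to at most $1/4$. Outside all the events $F_{i,l}$, take $l$ with $k/2<N_i(t)\le k$ and add (6). The condition on $U_i$ follows with $K=\sqrt2K_0+1$. ∎

## Appendix F: Proof of Lemma 4

Constants in this proof depend only on $g$ and $A$.

**Step 1: Rescaling.** Put $u_i=N_i(t)/t$, $\rho=u_g$ and $y=\bar X_t+\eta(\rho-\frac12)/\sqrt t$. For $u\ge u_i$ define
$$s_i(u)=u\sqrt t\,\big(\hat\mu_i[ut]-y\big),$$
interpolated by independent Brownian bridges. Given the whole past, the $s_i$ are independent Brownian motions with drift $d=\sqrt t(\mu-y)$. By Fact 4, $P(|d|\le2\mid\mathcal G_t)\ge1/2$. Arms are ranked by their *rescaled means* $s_i(u)/u$.

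Regularity and $\sum_iU_i=0$ give
$$-(K+1)\phi(u_i)\le s_i(u_i)\le gK+1.$$
With $G=\sqrt t\,Z_t/H_t\ge\eta$, we also have
$$-s_g(u_g)=\rho\big[(1-\rho)(G-\eta)+\tfrac\eta2\big],\qquad\sum_{j<g}s_j(u_j)=(1-\rho)\big[\rho(G-\eta)+\tfrac\eta2\big].$$
The two brackets sum to $G$ and are each at least $\eta/2$. Hence $s_g(u_g)<0$, and some arm $a<g$ satisfies
$$s_a(u_a)\,|s_g(u_g)|\ge\frac{\eta Z_t}{4g\sqrt t}.\tag{7}$$

**Step 2: Rewards up to count $2t$.** Suppose for now that $d=0$. On the intervals $[u_i,2]$, require
$$|s_i(u)-s_i(u_i)|\le K'\phi(u-u_i),\quad s_a>0,\quad s_g<0,\quad s_a(2)\ge1,\quad s_g(2)\le-1.\tag{8}$$
By the law of the iterated logarithm, choose $K'$ so that a three-dimensional Brownian motion obeys the first bound with probability at least $2/3$. After time at least one, it lies in a given unit ball with probability below $1/3$.

The requirements on $s_a$, and those on $-s_g$, thus each have Bessel probability at least $1/3$. Their terminal values are bounded on these events. Undoing the weighting in Fact 3 and using (7), we find that (8) has probability at least $cZ_t/\sqrt t$.

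Fix a constant $\Gamma\ge g+1$ such that (8) implies $|s_i(2)|/2\le\Gamma-1$.

**Step 3: A bound on waiting.** Let $\Lambda\ge2$ be arbitrary. Fix reward sequences satisfying (8) and $|s_i(u)|/u\le\Gamma$ on $[2,\Lambda]$. For $v\ge2$, call a round *$v$-mature* if every candidate has count at least $vt$. We claim that, between times $t$ and $\min\{\tau,\Lambda t\}$, the expected number of free rounds that are not $v$-mature is at most $D(v)t$, where $D(v)$ does not depend on $\Lambda$.

The leader has deficit zero, so rounds in which its count is at most $2t$ contribute at most $2gAt$. In the other rounds its rescaled mean is at most $\Gamma$. A candidate with count $ut\le vt$ then has deficit at most $K_v\psi(u)$ for a constant $K_v$. For $u\le2$ this follows from $s_i(u)\ge-(K+1+K')\phi(u)$, and for $u>2$ from the bound $\Gamma$. Assumption 2, applied to dyadic ranges of counts, bounds these rounds by
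$$gAvt\sum_{l\ge0}2^{-l}\exp\big(AK_v^2\psi(2^{-l-1})^2\big).$$
The series converges because $\psi(2^{-l-1})^2=O(\sqrt{l+1})$. This proves the claim.

Set $\Lambda_0=2$. For $r=1,\dots,g$, put $v_r=\Lambda_{r-1}+3$ and choose an integer $\Lambda_r\ge v_r+4gD(v_r)+2$. Take $\Lambda=\Lambda_g$.

Any $m$ successive rounds include at least $(m-g)/2$ free ones. Markov's inequality therefore gives, with probability at least $1/2$:
$$\text{for each }r,\text{ either }\tau\le\Lambda_rt\text{ or a }v_r\text{-mature round starts before time }\Lambda_rt.\tag{9}$$

**Step 4: Rewards after count $2t$.** Put $\varepsilon=1/(5\Lambda)$. Define windows $I_r=[\Lambda_{r-1}+1,\Lambda_r]$ for $r\le g-2$, and $I_{g-1}=[\Lambda_{g-2}+1,\Lambda]$. Define continuous functions on $[2,\Lambda]$ by $f_i(2)=s_i(2)/2$ and the following rules, interpolating linearly elsewhere.

- For $j<g$, set $f_j=g-|j-r|$ on $I_r$.
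- Set $f_g=f_g(2)$ outside $(\Lambda_{g-1},\Lambda_{g-1}+3)$, and $f_g=g-3\varepsilon$ on $[\Lambda_{g-1}+1,\Lambda_{g-1}+2]$.

Require
$$|s_i(u)/u-f_i(u)|\le\varepsilon\qquad(2\le u\le\Lambda,\ 1\le i\le g).\tag{10}$$
The functions $uf_i(u)$ are uniformly Lipschitz. By the Cameron–Martin formula, (10) has conditional probability at least a positive constant. All terminal values are bounded on (10), so restoring a drift $|d|\le2$ costs only another constant factor. Hence (8), (9) and (10) hold together with probability at least $c_0Z_t/\sqrt t$.

**Step 5: These events produce a detour.** Until time $\Lambda_{g-1}t$, the gate's rescaled mean is negative and that of arm $a$ is positive. So the gate does not lead, and (9) supplies a $v_r$-mature round for each $r\le g-1$. In that round all candidates have rescaled counts in $I_r$, which forces the leader to be $r$.

Thus every arm $j<g$ reaches count $3t$. Arms $g-2$ and $g-1$ enter the last window by time $\Lambda_{g-1}t$. From then on, arm $g-1$ has rescaled mean at least $g-\varepsilon$, while the gate's is at most $g-2\varepsilon$. Therefore $\tau>\Lambda t$. In the $v_g$-mature round supplied by (9), the leader is $g-1$, so the gate has reached count $(\Lambda_{g-1}+3)t$.

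Consider the moment just before the gate is played from count $(\Lambda_{g-1}+1)t$. Arm $g-1$ leads, so no rescaled mean exceeds the gate's by more than $5\varepsilon$. Arm $g-2$, which exists because $g\ge3$, has count at least $3t$ and lies at least $1-5\varepsilon$ below the gate. Consequently
$$t^{-1/2}\sum_{j<g}N_j(\hat\mu_j-\hat\mu_g)\le5\varepsilon\Lambda-3<0,$$
and $Z<0$ at that moment.

At time $\Lambda t$, all counts are at least $3t$ and all rescaled means are bounded by $\Gamma$. The gate's is at most $-1/2+\varepsilon$, and the others are at least $2-\varepsilon$. This time is therefore $\kappa$-balanced for a constant $\kappa$. ∎

## Appendix G: Proof of Theorem 2

Take the constants of Lemma 4, and then $\lambda_0$ from Lemma 3. Balanced now means $\kappa$-balanced.

**Step 1: Adding up detours.** Let $t_0$ be balanced. Choose an integer $m\ge6/(c_0\kappa)$, and put $J=\lambda_0\Lambda^m$ and $T_j=\lambda_0\Lambda^jt_0$. For $0\le j<m$, let $E_j$ be the event that $Z>0$ on $[t_0,T_j]$, that $T_j$ is regular, and that the detour of Lemma 4 then occurs.

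These events are disjoint, since on $E_j$ the first zero of $Z$ after $t_0$ lies in $(T_j,T_{j+1})$. Lemmas 3 and 4 give
$$P(E_j\mid\mathcal G_{t_0})\ge\tfrac12c_0\kappa\sqrt{t_0/T_j}.$$
Let $E_j'$ require in addition that $|\bar X_s-\bar X_{t_0}|\le t_0^{-1/4}$ for $t_0\le s\le T_{j+1}$. By (1), there is a constant $t_*\ge7^4$ such that, for $t_0\ge t_*$,
$$\sum_jP(E_j'\mid\mathcal G_{t_0})(T_{j+1}/t_0)^{1/2}\ge3-2\sqrt J\,e^{-\sqrt{t_0}/2}\ge2.$$
Define $\gamma\in(0,1/2)$ by $J^\gamma=2$. Since $T_{j+1}\le Jt_0$,
$$\sum_jP(E_j'\mid\mathcal G_{t_0})(T_{j+1}/t_0)^{1/2-\gamma}\ge1.\tag{11}$$

**Step 2: Iteration.** For every balanced $t_0\in[t_*,JT]$,
$$P\big(\tau>T,\ |\bar X_s-\bar X_{t_0}|\le7t_0^{-1/4}\text{ for }t_0\le s\le T\mid\mathcal G_{t_0}\big)\ge\Big(\frac{t_0}{JT}\Big)^{1/2-\gamma}.\tag{12}$$
We use backward induction on $t_0$. For $t_0\ge T$ the probability is one. For $t_0<T$, apply the induction hypothesis at $T_{j+1}$ on $E_j'$, and sum using (11). The bound on $\bar X$ is preserved because $1+7\cdot2^{-1/4}<7$.

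**Step 3: Reaching a regular time.** We claim that, for every large $t_1$, with positive probability $t_1$ is regular and the first reward of every arm is at most $\bar X_{t_1}-|\mu|-5$.

Put $a_0=|\mu|+10$. Consider reward sequences whose sample means, up to count $t_1$, are within $t_1^{-2}$ of the following values:

- for $j<g$, the value $-a_0$ at count one and $0$ afterwards;
- for the gate, $-a_0-1$ at counts $k\le n_0$ and $-k^{-1/2}$ afterwards.

This event has positive probability. The gate cannot lead by time $n_0$. By Assumption 2 with $z=0$, we can fix $n_0$, independently of $t_1$, so that with probability at least $3/4$ some arm $j<g$ is played twice by then. In that case $\tau>t_1$. By the same assumption, with probability at least $1/2$ some arm $j<g$ also reaches count $t_1^{2/3}$ by time $t_1$.

The pooled mean of the arms $j<g$ is then $O(t_1^{-2/3})$, so $Z/H\ge1/(2\sqrt{t_1})$. Also $-1\le\bar X_{t_1}\le0$, which gives the condition on the first rewards. Finally,
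$$U_i\ge N_i\hat\mu_i\ge-\sqrt{N_i}-(a_0+2)n_0\ge-2\sqrt{N_i}\,\psi(N_i/t_1),$$
since $\sqrt{N_i}\,\psi(N_i/t_1)\ge\psi(1/t_1)\to\infty$. This proves the claim.

**Step 4: Hiding the optimal arm.** At a regular time $t_1$ we have $Z\ge\eta/(2\sqrt{t_1})$, since $H\ge1/2$. Fix a large $t_1\ge t_*$ with $c_0\eta/(2t_1)>2e^{-t_1/2}$. Lemma 4 and (1) show that, with positive probability, $\Lambda t_1$ is then balanced and $\bar X$ has moved by at most one.

Now apply (12). For a large constant $b_0$, the following $\mathcal G_T$-measurable event has probability at least $cT^{-1/2+\gamma}$:

- $\tau>T$, and all first rewards are at most $\bar X_{t_1}-|\mu|-5$;
- $\bar X_s\ge\bar X_{t_1}-b_0$ for $s\le T$, and $|\bar X_T-\bar X_{t_1}|\le2$.

Intersect it with the independent event $|\bar X_T-\mu|\le1$. All first rewards are then negative, and $\max_{j\le g}\hat\mu_j\ge\bar X_s\ge\mu-b_0-3$ throughout.

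Independently, with positive probability every arm beyond the gate has first reward below $\min\{0,\mu-b_0-3\}$. None of these arms leads, so by Assumption 1 the actual run follows the reduced model. The optimal arm is played only once, and the regret is of order $T$. This proves the bound for a warm start.

Under the zero start of UTSCG, negative first rewards ensure that an unplayed arm leads in each of the first $n$ rounds, as long as the leader has always been played. With conditional probability at least $8^{-n}$, the warm-start state is therefore reached. Other clusters only determine when this cluster is visited, so the argument applies to its first $T$ visits.

**Step 5: Strict unimodality.** Take $\mu_1=\mu_2=\mu_3=1/2$ and $\mu_4=1$, followed by fixed strictly decreasing means. Lower $\mu_1$ by $2T^{-2}$ and $\mu_2$ by $T^{-2}$. By Pinsker's inequality, the law of the first $T$ rounds changes by $O(T^{-3/2})$ in total variation. The lower bound is preserved. ∎

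## Appendix H: Proof of Theorem 3

**Step 1: Reduction to a planar walk.** Use the unperturbed means from the last step of Appendix G. Set $\sigma_1=\sigma_2=T^{-3}$, $\sigma_3=T^{-10}$, and $\sigma_i=1$ for $i\ge4$. Perturbing the means by $O(T^{-20})$ makes them strictly unimodal at a total variation cost $o(1/T)$.

With constant probability, all arms $i\ge4$ have negative first rewards. Condition on this event. Let $S_i=N_i(\hat\mu_i-\frac12)/\sigma_i$ for $i=1,2$. W.h.p., arm 1 or 2 leads as long as $\max(S_1,S_2)\ge1$.

W.h.p. the sample means of arms 1, 2 and 3 are within $O(T^{-3}\sqrt\ell)$ of $1/2$. At a total variation cost $O(1/T)$, we may therefore center their Thompson samples at $1/2$, while choosing the leader by $S_i/N_i$. The resulting process does not depend on $T$.

When arm 1 leads, arms 1 and 2 are equally likely to be played. When arm 2 leads, the Gaussian orthant formula gives arm $i$ the probability
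$$\frac14+\frac1{2\pi}\arcsin\frac{v_i}{\sqrt{(v_i+v_j)(v_i+v_l)}},\qquad v_i=\frac1{N_i+1},\quad\{i,j,l\}=\{1,2,3\}.$$
Index time by $k=N_1+N_2$. The less played of arms 1 and 2 is always at least as likely as the other. Both conditional probabilities tend to $1/2$ as $N_1/N_2\to1$, uniformly in $N_3$.

**Step 2: Survival.** Let $D=\{x:\max(x_1,x_2)>0\}$, a wedge of angle $3\pi/2$. Let $O$ be the open disc of radius $1/2$ about $(1,1)$. The heat kernel expansion in a cone [15] gives the following estimate. Start planar Brownian motion, with variance $1/2$ per coordinate, anywhere in $\overline O$ at time one. For large $\lambda$, it stays in $D$ until time $\lambda$ and ends in $\sqrt\lambda\,O$ with probability at least $c\lambda^{-1/3}$. Fix an integer $\lambda$ for which this is at least $2\lambda^{-1/3-\varepsilon/2}$.

Call $k$ a *checkpoint* if $(S_1,S_2)\in\sqrt k\,O$ and $|N_1-N_2|\le k^{3/4}$. The process $|N_1-N_2|$ is dominated by a reflected simple random walk. From a checkpoint, it therefore stays below $(\lambda k)^{3/4}$ until time $\lambda k$ with probability tending to one.

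The martingale functional central limit theorem now applies along any sequence of checkpoints with $k\to\infty$ and convergent rescaled positions. The Brownian event above is open. Hence, uniformly for large $k$, the walk keeps $\max(S_1,S_2)\ge1$ and reaches a checkpoint at $\lambda k$ with probability at least $\lambda^{-1/3-\varepsilon/2}$.

A fixed large checkpoint is reached in this way with positive probability. Iterating gives survival until $T$ with probability at least $c_\varepsilon T^{-1/3-\varepsilon/2}$. On survival the regret is of order $T$. ∎

## Appendix I: Proof of Theorem 4

Fix $j<i^*$; the other side is symmetric. Use the Brownian motions of Fact 1, with $B_0=0$. In this proof, constants appearing in exponentials are absolute.

**Step 1: Favorable scales.** For $r\ge1$ put $h=64^{-r}$. Call $r$ *favorable* if
$$B_j>2K_0\sqrt h\ \text{ on }[h/32,h],\qquad B_{j-1}<2K_0\sqrt h\ \text{ on }[0,h].$$
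We claim that, for a large absolute $K_0$, any $m$ given successive scales are all unfavorable with probability at most $2e^{-cm}$.

Let $Y_q$ be $8^q$ times the larger oscillation of $B_{j-1}$ and $B_j$ on $[64^{-q-1},64^{-q}]$. These variables are i.i.d. with Gaussian tails. The sum $Y_r^*=\sum_{q>r}8^{r-q}Y_q$ bounds both $|B_{j-1}|/\sqrt h$ and $|B_j|/\sqrt h$ on $[0,h/64]$.

The total of $Y_r^*$ over the $m$ scales has the form $\sum_qa_qY_q$, with $0\le a_q\le1$ and $\sum_qa_q\le m$. Its exponential moment is at most $(Ee^{Y_1})^m$. Thus, except with probability $e^{-m}$, at least half of the scales have $Y_r^*\le K_0$. Reveal the Brownian motions forward in time. Each such scale is favorable with conditional probability bounded below, which proves the claim.

Let $z_j$ be the maximum of $\sqrt k\,|\hat\mu_i[k]-\mu_i|$ over $i\in\{j,j+1\}$ and $k\le T$. Let $G_j$ be $z_j^2$ plus the length of the longest run of unfavorable scales in $[1,\ell]$. The claim and Fact 1 give $Ee^{cG_j}\lesssim1$ for some absolute $c>0$.

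**Step 2: Counts propagate uphill.** We show that w.h.p., for all $n\le t\le T$,
$$N_j(t)\lesssim e^{CG_j}N_{j+1}(t).\tag{13}$$
This is trivial if $N_j(t)\le\ell^3\,64^{G_j+3}$. Otherwise some favorable scale $r$, with $k=64^r\ge\ell^3$, satisfies
$$32k\le N_j(t)\le64^{G_j+3}k.$$

Consider the $31k$ rounds that play $j$ from a count in $[k,32k)$. Since $\mu_{j-1}\le\mu_j$, arm $j-1$ can lead in such a round only if its count is below $k$. A leader is played with probability at least $1/8$. By a Chernoff bound, w.h.p. at most $16k$ rounds have that leader with count below $k$. So at least $15k$ of our rounds have leader $j$ or $j+1$.

If $N_{j+1}(t)\ge k$, then (13) holds. Otherwise $j+1$ is a candidate with deficit at most $2z_j$ in all those rounds, because $\mu_{j+1}\ge\mu_j$. Fact 2, applied conditionally on the rewards, gives $k\lesssim e^{8z_j^2}N_{j+1}(t)$. This proves (13).

**Step 3: Bounding the regret.** The variables $G_j$ are independent within each residue class of $j$ modulo three. Hölder's inequality gives
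$$E\exp\Big(\frac c3\sum_{j<i^*}G_j\Big)\lesssim1,$$
and the same holds on the other side of $i^*$.

At time $\lceil\sqrt T\rceil$ some arm has count at least $\sqrt T/n$. Apply (13) along the line from that arm to $i^*$. By Markov's inequality, $N_{i^*}\ge T^{1/4}$ at that time, except with probability $\lesssim T^{-c'}$ for an absolute $c'>0$.

The expected number of rounds in which the leader or the played arm has count below $T^{1/4}$ is $O(nT^{1/4})$. In any other round, the played arm's sample is at least the leader's, and the leader's sample mean is at least $\hat\mu_{i^*}$. Once $N_{i^*}\ge T^{1/4}$, Fact 1 shows that the played arm has gap $\lesssim T^{-1/8}$. Therefore
$$E[R(T)]\lesssim\sqrt T+T^{7/8}+T^{1-c'},$$
and any positive $\beta<\min\{1/8,c'\}$ works. ∎
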